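# Chain Search for Submodular Maximization with Controllable Approximation Bounds at Near-Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The filtered search (FS) of Chen, Chen and Weinberger finds an $\alpha$-approximate maximizer of any non-negative submodular function under any down-closed constraint. Its guarantee carries no bound on cost, and we show that it may evaluate half of all $2^n$ subsets for every fixed $\alpha>0$. We propose chain search (CS), a deterministic algorithm with the same guarantee and generality that needs only $2^{O(\alpha^3n\log(2/\alpha))}\mathrm{poly}(n)$ evaluations. This exponent is optimal up to the factor $\log(2/\alpha)$. In particular, polynomially many evaluations give an $\Omega(n^{-1/3})$-approximation under every down-closed constraint. It follows that monotone submodular functions have polynomial-size sketches with error $O(n^{1/3})$, which matches the Balcan–Harvey lower bound up to a logarithmic factor. When the constraint is accessible only through linear optimization, we prove that the optimal exponent is $\Theta(\alpha^2n)$.

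## 1 Introduction

Many selection tasks in machine learning, including summarization and sensor placement, have submodular objectives that are expensive to evaluate. A function $g:2^U\to\mathbb R$ on a set $U$ of $n$ elements is submodular if $g(S)+g(T)\ge g(S\cup T)+g(S\cap T)$ for all $S,T\subseteq U$. We study the problem

$$\underset{S\subseteq U}{\text{maximize}}\ \ g(S)\qquad\text{subject to}\ \ S\in\mathcal F. \tag{1}$$

Here $g$ is non-negative and submodular, but not necessarily monotone. The non-empty family $\mathcal F$ is *down-closed*: subsets of feasible sets are feasible. We write $S^*$ for an optimal solution and $g^*=g(S^*)$. An oracle evaluates $g$ on any subset of $U$.

Most algorithms for (1) offer one ratio for one type of constraint. Chen, Chen and Weinberger (2015) removed both restrictions. Their main result (their Theorem 2) states that FS, run with a *critically admissible* (CA) heuristic, returns a feasible $T$ with $g(T)\ge\alpha g^*$ for any chosen $\alpha\in[0,1]$. However, it does not say how much work is saved by lowering $\alpha$. In the worst case almost none is (Proposition 1).

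In this paper, we determine the cost of an $\alpha$-approximation. It depends on how $\mathcal F$ is accessed:

- In the **explicit** model, $\mathcal F$ is part of the input, as the state-space graph is for FS. Only evaluations of $g$ are counted.
- In the **linear** model, an oracle returns a feasible set of maximum weight for given element weights. One call computes the tightest CA heuristic.
- In the **membership** model, an oracle tests feasibility.

In the last two models, calls to both oracles are counted. Randomized algorithms must succeed with probability at least $1/2$. The following bounds hold for all $n$ and all $\alpha\in(0,1]$, up to factors $n^{O(1)}$, and all hidden constants are absolute.

| Model | Upper bound | Lower bound (randomized) |
|---|---|---|
| Explicit | $2^{O(\alpha^3n\log(2/\alpha))}$, deterministic (Corollary 1) | $2^{\Omega(\alpha^3n)}$ (Theorem 4) |
| Linear | $2^{O(\alpha^2n)}$, randomized (Theorem 2) | $2^{\Omega(\alpha^2n)}$ (Theorem 5) |
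| Membership | $\big(1+\alpha(1-\alpha)^{(1-\alpha)/\alpha}\big)^n$, randomized (Theorem 3) | the same (Theorem 6) |

The first upper bound is our main result. With polynomially many evaluations it gives the ratio $\Omega(n^{-1/3})$. The best earlier ratio we know for arbitrary constraints is $\Omega(1/(\sqrt n\log n))$, which follows for monotone functions from Goemans et al. (2009). The second row is our other contribution. The first lower bound adapts a construction of Balcan and Harvey (2018), and the last row adapts an argument of Esmer et al. (2022).

## 2 The Chain Search (CS) Framework

Write $g(X|S)=g(S\cup X)-g(S)$, and write $c(S)=\sum_{x\in S}c(x)$ for a weight vector $c$. In this section we assume that all singletons are feasible, since other elements can be deleted. CS has an integer parameter $L\ge1$, and we set

$$t=\lceil n/L^3\rceil,\qquad N=\sum_{i=0}^{t}\binom ni .$$

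**Definition 1 (Fair cover).** *A fair cover is a distribution $\mu$ on at most $n+1$ feasible sets, called **blocks**, whose marginals $m_x=\Pr_{B\sim\mu}[x\in B]$ are positive and satisfy*

$$\sum_{x\in S}1/m_x\le n\qquad\text{for all } S\in\mathcal F. \tag{2}$$

*An element is **popular** if $m_x>1/(2L)$. For a block $B$, let $B^\circ$ be its set of non-popular elements. A **piece** of $B$ is a subset of $B^\circ$ of size at most $t$.*

**Definition 2 (Chain).** *A chain is a sequence of blocks $\sigma=(B_1,\dots,B_j)$, with repetitions allowed. Its prefixes are $S_0=\emptyset$ and $S_i=B_1^\circ\cup\dots\cup B_i^\circ$. Its **profile** is the vector consisting of the indicators $\mathbf 1[x\in S_j]$ for $x\in U$ and the numbers*

$$\Gamma_\sigma(B,P)=\sum_{i\le j:\ B_i=B}g(P|S_{i-1})$$

*for all blocks $B$ and all pieces $P$ of $B$.*

A chain lets us bound from below the value of a union of $L$ pieces, although each piece is evaluated separately. CS builds a small collection of chains and optimizes these bounds over $\mathcal F$. All ties are broken by fixed rules.

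**Algorithm 1: Chain search**

0. Compute a fair cover $\mu$. Let $D_0$ be the point mass on the empty chain.
1. Take as candidates all feasible sets of size at most $t$. For each block, add a $1/2$-approximate maximizer of $g$ over its subsets.
2. For $j=1,\dots,L$:
   - Evaluate $g(S_{j-1}\cup P)$ for every chain in the support of $D_{j-1}$ and every $P\subseteq U$ with $|P|\le t$.
   - Let $D_j'$ be the distribution obtained by appending an independent $B_j\sim\mu$ to a chain drawn from $D_{j-1}$.
   - Choose a distribution $D_j$ on at most $(n+1)(N+1)$ chains from the support of $D'_j$, with the same expected profile as $D'_j$.
3. For each chain in the support of $D_L$, choose sets $P_i\subseteq B_i^\circ\setminus S_{i-1}$ with $|P_i|\le t$ and $\bigcup_iP_i\in\mathcal F$ so as to maximize $\sum_{i=1}^L g(P_i|S_{i-1})$. Add $\bigcup_iP_i$ to the candidates.
4. Evaluate all candidates and return the best.

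A profile has at most $n+(n+1)N$ coordinates, so $D_j$ exists by Carathéodory's theorem. The profiles and the objective in Step 3 involve only values that have already been obtained.

### 2.1 Fair Covers and Cores

**Lemma 1.** *A fair cover exists.*

**Proof:** Let $m$ maximize $\prod_x m_x$ over the convex hull of the indicator vectors of feasible sets. All singletons are feasible, so $m$ is positive. For $S\in\mathcal F$, the derivative of $\sum_x\ln m_x$ in the direction $\mathbf 1_S-m$ is $\sum_{x\in S}1/m_x-n$. By optimality it is at most zero. By Carathéodory's theorem, $m$ is a convex combination of at most $n+1$ feasible indicator vectors. ■

The next lemma splits any feasible set into a few easy parts and a *core* $C$ that is covered evenly by pieces.

**Lemma 2.** *Every $O\in\mathcal F$ has a partition into possibly empty sets $O_{\rm pop},O_{\rm rare},O_1,\dots,O_q,C$, with $q\le L$, such that:*

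1. *all elements of $O_{\rm pop}$ are popular;*
2. *$|O_{\rm rare}|\le Lt$;*
3. *each of $O_1,\dots,O_q$ is contained in a block;*
4. *each block $B$ has a distribution $\nu_B$ on pieces of $B$ contained in $C$, such that drawing $B\sim\mu$ and then $P\sim\nu_B$ gives $\Pr[x\in P]=1/L^2$ for every $x\in C$.*

**Proof:** Give each element $x$ the weight $1/m_x$. By (2), $O$ has weight at most $n$. Let $O_{\rm pop}$ consist of the popular elements of $O$, and let $O_{\rm rare}$ consist of the remaining elements with $m_x<1/L^2$. Then $|O_{\rm rare}|\le n/L^2\le Lt$.

While some block meets the unassigned part of $O$ in weight greater than $n/L$, make that intersection the next set $O_i$. This happens at most $L$ times. Let $C$ be what is left.

For $x\in C$, put $\rho_x=1/(L^2m_x)\le1$. Every block $B$ satisfies

$$\sum_{x\in C\cap B}\rho_x\le \frac1{L^2}\cdot\frac nL\le t .$$

The polytope $\{y\in[0,1]^{C\cap B}:\sum_xy_x\le t\}$ has integral vertices. Hence there is a distribution $\nu_B$ on subsets of $C\cap B$ of size at most $t$ with marginals $\rho_x$. These subsets are pieces, because $C$ contains no popular element. Finally, $\Pr[x\in P]=m_x\rho_x=1/L^2$. ■

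### 2.2 Approximation with Fair Covers

We first recall some standard facts, and then prove the main theorem. A non-negative submodular function is subadditive: $g(A\cup B)\le g(A)+g(B)$. We also use the following.

**Lemma 3.** *Let $f$ be non-negative and submodular, and let $R$ be a random set whose elements need not occur independently.*

- *(a) (Feige et al., 2011.) If $R\subseteq A$ and each element of $A$ lies in $R$ with probability exactly $p$, then $\mathbb Ef(R)\ge(1-p)f(\emptyset)+pf(A)$.*
- *(b) (Buchbinder et al., 2014.) If each element lies in $R$ with probability at most $p$, then $\mathbb Ef(R)\ge(1-p)f(\emptyset)$.*
- *(c) (Buchbinder and Feldman, 2018.) A deterministic algorithm finds a $1/2$-approximate unconstrained maximizer of $f$ with $O(n^2)$ evaluations.*

**Theorem 1.** *For every non-negative submodular $g$ and every down-closed $\mathcal F$, Algorithm 1 makes $O(LnN^2)$ evaluations and returns a feasible $T$ with $g(T)\ge g^*/(13L)$.*

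**Proof:** Step 1 makes $N+O(n^3)$ evaluations by Lemma 3(c). Each round of Step 2 makes $O(nN^2)$, and there are $O(nN)$ candidates. Since $N>n$, the total is $O(LnN^2)$. All candidates are feasible.

Let $M=g(T)$. By Step 1,

$$g(X)\le M\ \text{ if }X\in\mathcal F\text{ and }|X|\le t,\qquad g(X)\le2M\ \text{ if $X$ lies in a block.} \tag{3}$$

Apply Lemma 2 to $O=S^*$. We bound the value of each part.

*The easy parts.* Draw $B\sim\mu$, and form $R$ by keeping each $x\in B\cap O_{\rm pop}$ with probability $1/(2Lm_x)\le 1$. Each element of $O_{\rm pop}$ then lies in $R$ with probability $1/(2L)$. Lemma 3(a) and (3) give $g(O_{\rm pop})/(2L)\le\mathbb Eg(R)\le2M$. The set $O_{\rm rare}$ is a union of $L$ feasible sets of size at most $t$, and each $O_i$ lies in a block. Therefore

$$g(O_{\rm pop})\le4LM,\qquad g(O_{\rm rare})\le LM,\qquad \sum_{i=1}^q g(O_i)\le2LM. \tag{4}$$

*The core.* Define the score of a chain $\sigma=(B_1,\dots,B_j)$ by

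$$\psi(\sigma)=\sum_{i\le j}\mathbb E_{P\sim\nu_{B_i}}\,g(P|S_{i-1})=\sum_{B,P}\nu_B(P)\,\Gamma_\sigma(B,P).$$

The score is linear in the profile, so it has the same mean under $D_j$ and $D_j'$. Part 4 of Lemma 2 and Lemma 3(a), applied to $X\mapsto g(X\cup S_{j-1})$, give

$$\mathbb E_{D_j}\psi-\mathbb E_{D_{j-1}}\psi
=\mathbb E_{D_{j-1}}\mathbb E_{B\sim\mu}\mathbb E_{P\sim\nu_B}\,g(P|S_{j-1})
\ge\frac{\mathbb E_{D_{j-1}}\big[g(C\cup S_{j-1})-g(S_{j-1})\big]}{L^2}. \tag{5}$$

The expected profile also determines $\Pr[x\in S_j]$. By induction on $j$, this probability is at most $jm_x\le1/2$ for non-popular $x$. It is zero for popular $x$. Lemma 3(b), applied to $X\mapsto g(C\cup X)$, therefore gives $\mathbb Eg(C\cup S_{j-1})\ge g(C)/2$. Subadditivity and (3) give $g(S_{j-1})\le2LM$. Summing (5) over $j=1,\dots,L$, we find a chain $\sigma$ in the support of $D_L$ with

$$\psi(\sigma)\ge \frac{g(C)}{2L}-2M. \tag{6}$$

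For each position $i$ of this chain, take a piece in the support of $\nu_{B_i}$ that maximizes $g(P|S_{i-1})$, and delete from it the elements of $S_{i-1}$. The deletion does not change $g(P|S_{i-1})$. The union of the resulting sets lies in $C\subseteq S^*$, so it is feasible. Thus the maximum in Step 3 is at least $\psi(\sigma)$.

Let $P_1,\dots,P_L$ be the sets that Step 3 selects for $\sigma$. We have $P_1\cup\dots\cup P_{i-1}\subseteq S_{i-1}$ and $P_i\cap S_{i-1}=\emptyset$. Submodularity gives

$$M\ge g\Big(\bigcup_iP_i\Big)=g(\emptyset)+\sum_i g(P_i|P_1\cup\dots\cup P_{i-1})\ge\sum_ig(P_i|S_{i-1})\ge\psi(\sigma).$$

With (6), this shows $g(C)\le6LM$. Adding (4) and using subadditivity, we obtain $g^*\le13LM$. ■

**Corollary 1.** *For every $\alpha\in(0,1]$, a deterministic algorithm finds an $\alpha$-approximate solution of (1) with $2^{O(\alpha^3n\log(2/\alpha))}n^{O(1)}$ evaluations. The ratio $1/(13\lceil n^{1/3}\rceil)$ needs only $O(n^{10/3})$ evaluations.*

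**Proof:** For $L=\lceil n^{1/3}\rceil$ we have $t=1$ and $N=n+1$. This proves the second claim, and also the first for $\alpha\le 1/(13\lceil n^{1/3}\rceil)$. For $\alpha>1/13$, exhaustive search meets the bound. Otherwise take $L=\lfloor1/(13\alpha)\rfloor$, so that $1/(26\alpha)\le L\le\lceil n^{1/3}\rceil$. The claim follows from

$$N\le L^{3t}(1+L^{-3})^n\le L^3(eL^3)^{n/L^3}.\qquad ■$$

**Remarks.** Theorem 1 counts evaluations of $g$. Steps 0 and 3 optimize over an arbitrary family and may take exponential time. Theorem 5 shows that a comparable number of linear optimizations cannot replace these steps. We have not optimized the constants, and for $\alpha$ close to $1$ the useful bound is Theorem 3.

### 2.3 Sketching Submodular Functions

A *sketch* is a short description from which every value of $g$ can be estimated. For monotone submodular functions, Goemans et al. (2009) give polynomial-size sketches with multiplicative error $O(\sqrt n\log n)$. Balcan and Harvey (2018) show that error $\Omega(n^{1/3}/\log n)$ is unavoidable, even for matroid rank functions. Theorem 1 implies that $1/3$ is the correct exponent.

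**Corollary 2.** *Let $g$ be monotone and submodular with $g(\emptyset)=0$. There is a list of $n^{O(1)}$ pairs $(X,g(X))$ that by itself determines a function $\hat g$ with*

$$g(S)\le\hat g(S)\le26\lceil n^{1/3}\rceil\, g(S)\qquad\text{for all }S\subseteq U.$$

**Proof:** Let $L=\lceil n^{1/3}\rceil$. For each threshold $v=2^ig(\{x\})$, with $x\in U$ and $0\le i\le\lceil\log_2n\rceil$, run CS on the down-closed family $\mathcal F_v=\{S:g(S)\le v\}$. List all evaluations made, together with $(\emptyset,0)$. Define $\hat g(S)$ as the supremum of $g'(S)$ over all non-negative submodular $g'$ that agree with the list. Then $\hat g\ge g$ and $\hat g(\emptyset)=0$.

For $S\ne\emptyset$, the value $g(S)$ lies between $\max_{x\in S}g(\{x\})$ and $n$ times this maximum. So some threshold satisfies $g(S)\le v\le2g(S)$. Let $g'$ agree with the list. Since CS is deterministic, it runs identically on $(g',\mathcal F_v)$ and $(g,\mathcal F_v)$, and its output satisfies $g'(T)=g(T)\le v$. As $S\in\mathcal F_v$, Theorem 1 applied to $g'$ gives $g'(S)\le13Lv\le26L\,g(S)$. ■

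Corollary 2 bounds the size of the sketch. It makes no claim about the cost of building or decoding it.

## 3 Search with Constraint Oracles

We now treat the two models in which access to $\mathcal F$ is also charged.

**Linear oracles.** A CA heuristic optimizes a modular upper bound on $g$. We optimize a random modular lower bound instead, built from an ordering that favors *small* marginal gains.

**Algorithm 2: One trial with a linear oracle**

1. Choose $H\subseteq U$ uniformly at random. Set $S=\emptyset$ and $c=0$.
2. Call $x\in H\setminus S$ *eligible* if $g(x|S)>0$. While an eligible element exists, draw one with probability proportional to $1/g(x|S)$, set $c(x)=g(x|S)$, and add $x$ to $S$.
3. Obtain $X\in\mathcal F$ maximizing $c(X)$, and return $X\cap S$.

**Theorem 2.** *In the linear model, an $\alpha$-approximate solution can be found with probability at least $1/2$ using $2^{O(\alpha^2n)}n^{O(1)}$ oracle calls and arithmetic operations.*

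**Proof:** For $\alpha>1/32$, use exhaustive search. Otherwise, first evaluate all feasible sets of size at most one. We may assume that each has value less than $\alpha g^*$. Submodularity gives $g(X\cap S)\ge c(X\cap S)=c(X)\ge c(S^*)$. It therefore suffices to prove

$$\Pr[c(S^*)\ge\alpha g^*]\ge\tfrac18e^{-1024\alpha^2n}, \tag{7}$$

because we can then return the best of $\lceil8e^{1024\alpha^2n}\rceil$ trials.

Let $O=S^*\cap H$. By subadditivity and symmetry, $g(O)\ge g^*/2$ with probability at least $1/2$. Condition on $O$. For $Y\subseteq H\setminus S^*$ and $Y'\subseteq U\setminus(H\cup S^*)$, submodularity and non-negativity give $g(O\cup Y)+g(O\cup Y')\ge g(O)$. The minimum of the first term over $Y$ and the minimum of the second over $Y'$ have the same distribution. So the first minimum is at least $g(O)/2$ with probability at least $1/2$. Hence, with probability at least $1/4$,

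$$g(O\cup Y)\ge g^*/4\qquad\text{for all }Y\subseteq H. \tag{8}$$

Fix such an $H$, and put $\beta=512\alpha n/g^*$. For the analysis, consider a *tilted* version of Step 2 that draws an eligible $x$ with probability proportional to $1/g(x|S)+\beta\mathbf 1[x\in O]$. Let $I=c(S\cap O)$ and $J=c(S\setminus O)$. Stop as soon as $I\ge\alpha g^*$ or $J\ge g^*/16$. Every increment of $I$ is less than $\alpha g^*$, so $I\le2\alpha g^*$ throughout.

Before the stop, $g(S)=g(\emptyset)+I+J\le g^*/8$. By (8) and submodularity, the marginal gains of the eligible elements of $O$ sum to at least $g(O|S)\ge g^*/8$. In particular, an eligible element exists. If $Z$ is the total weight in the current tilted draw, the conditional expected increments satisfy

$$\mathbb E[\Delta J]\le \frac nZ,\qquad\mathbb E[\Delta I]\ge\frac{\beta g^*}{8Z}=\frac{64\alpha n}Z .$$

Summing over the at most $n$ steps, the final values satisfy $\mathbb EJ\le\mathbb EI/(64\alpha)\le g^*/32$. By Markov's inequality, the tilted process stops with $I\ge\alpha g^*$ with probability at least $1/2$.

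Tilting multiplies the probability of drawing $x$ by at most $1+\beta g(x|S)\mathbf 1[x\in O]\le e^{\beta\Delta I}$. It therefore multiplies the probability of any stopped sequence by at most $e^{2\alpha\beta g^*}=e^{1024\alpha^2n}$. So the original process reaches $I\ge\alpha g^*$ with probability at least $\frac12e^{-1024\alpha^2n}$. Later steps cannot decrease $c(S^*)$, and (7) follows. ■

In particular, polynomial time and a linear oracle give the ratio $\Omega(\sqrt{\log n/n})$.

**Membership oracles.** Define

$$\Lambda=\max_{1\le k\le n}\binom n{\lceil\alpha k\rceil}\Big/\binom k{\lceil\alpha k\rceil},\qquad z=\alpha(1-\alpha)^{(1-\alpha)/\alpha},$$

with $0^0=1$. Note that $\alpha/e\le z\le\alpha$, so $1+z<2$ whenever $\alpha<1$.

**Theorem 3.** *In the membership model, $O(n^2\Lambda)$ calls find an $\alpha$-approximate solution with probability at least $1/2$. Moreover, $\Lambda=(1+z)^n$ up to a factor $n^{O(1)}$.*

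**Proof:** For each $k$, let $j=\lceil\alpha k\rceil$ and sample $\lceil k\Lambda\rceil$ uniform sets of size $j$. Return the best feasible set among these samples and $\emptyset$.

Suppose $|S^*|=k\ge1$. In any cyclic order of $S^*$, Lemma 3(a) shows that one of the $k$ intervals of length $j$ has value at least $\alpha g^*$. Averaging over cyclic orders, at least a $1/k$ fraction of the $j$-subsets of $S^*$ have this property. So each sample drawn for this $k$ succeeds with probability at least $1/(k\Lambda)$.

Let $\mathcal H$ be the binary entropy in nats. Stirling's formula, with $s=\alpha k/n$, gives

$$\ln\Lambda=n\max_{0\le s\le\alpha}\big(\mathcal H(s)-s\mathcal H(\alpha)/\alpha\big)\pm O(\log n).$$

Since $\ln z=-\mathcal H(\alpha)/\alpha$, the maximum is $\ln(1+z)$, attained at $s=z/(1+z)\le\alpha$. ■

## 4 Related Work

Sakaue and Ishihata (2018) accelerate the best-first search of Chen et al. (2015) for monotone objectives under a knapsack constraint. For monotone objectives under a cardinality constraint, Nemhauser and Wolsey (1978) determine the best ratio attainable with $O(n^{q+1})$ evaluations. Fixed-parameter algorithms reach $0.539$ for non-monotone objectives under a cardinality constraint (Rubinstein and Zhao, 2022), and $1-1/e-\varepsilon$ under a matroid (Nematollahi et al., 2026). A recent preprint obtains the latter ratio for matroid intersections (arXiv:2612.42921). These results rely on the structure of the constraint, whereas ours hold for every down-closed family.

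For arbitrary constraints, one can first approximate a monotone $g$ everywhere and then optimize the approximation (Goemans et al., 2009). The same paper shows that polynomially many evaluations cannot approximate $g$ everywhere within $o(\sqrt n/\log n)$. CS passes this barrier by choosing its evaluations according to $\mathcal F$. Sketches are studied further by Badanidiyuru et al. (2012). We know of no earlier polynomial-size sketch with error $n^{1/2-\Omega(1)}$ for all monotone submodular functions.

Several of our tools are borrowed. Inequality (2) is the optimality condition of proportional fairness (Kelly, 1997). Derandomizing by maintaining a distribution of small support is due to Buchbinder and Feldman (2018). Iyer et al. (2013) maximize modular lower bounds obtained from orderings, and Algorithm 2 adds a sampling rule and its analysis. The argument for (8) is close to Lemma 3.1 of Rubinstein and Zhao (2022). Esmer et al. (2022) obtain the base $1+z$ for cardinality minimization, and Theorems 3 and 6 carry their argument over to (1). The functions in Theorem 4 follow the expander-based matroids of Balcan and Harvey (2018).

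## 5 Worst-Case Results

We first show that FS does not meet the bounds above, and then prove lower bounds for all algorithms.

**Filtered search.** FS starts from $\emptyset$ and repeatedly removes from its heap the state $S$ with the largest $f(S)=g(S)+\alpha h(S)$. It stops if $h(S)=0$. Otherwise it evaluates and inserts the feasible one-element extensions of $S$. A CA heuristic $h$ is zero when no such extension increases $g$. At every other state it is at least $\max_{X:S\cup X\in\mathcal F}\sum_{x\in X}g(x|S)$.

**Proposition 1.** *If $\lceil2/\alpha\rceil\le n/2$, there is an instance on which FS evaluates at least $2^{n-1}$ sets, whichever CA heuristic it uses.*

**Proof:** Let $\mathcal F=2^U$, $d=n-\lceil2/\alpha\rceil$, and $g(S)=1-2^{-\min(|S|,d)}$. This function is concave in $|S|$, hence submodular. If $|S|<d$, then $h(S)\ge(n-|S|)2^{-|S|-1}>2^{-|S|}/\alpha$, so $f(S)>1$. If $|S|\ge d$, then $h(S)=0$ and $f(S)<1$. Thus FS expands every state of size less than $d$ before it stops. It evaluates all sets of size at most $d$, and $d\ge n/2$. ■

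The remaining proofs share a standard observation.

**Lemma 4.** *Consider a random instance and a fixed reference answer for each possible query. Suppose that each query receives a different answer with probability at most $p$, and that each fixed set is a feasible $\alpha$-approximation with probability at most $p$. Then an algorithm that makes at most $Q$ calls and succeeds with probability at least $1/2$ has $Q+1\ge1/(2p)$.*

**Proof:** Fix the random bits and run the algorithm on the reference answers for at most $Q$ calls. This fixes its queries and its output, if any. On the random instance it can succeed only if one of these answers differs, or if this output is a feasible $\alpha$-approximation. The total probability is at most $(Q+1)p$. ■

**Explicit constraints.**

**Theorem 4.** *In the explicit model, any $\alpha$-approximation algorithm making at most $Q$ evaluations has $Q+1\ge2^{\alpha^3n/594}/(4n)$, even for monotone objectives.*

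**Proof:** Let $\tau=\lfloor2/\alpha\rfloor+1\le3/\alpha$, $s=\lfloor n/(22\tau^3)\rfloor$, $k=\tau s$ and $K=2^s$. The claim is trivial if $s=0$, so assume $s\ge 1$. We first find sets $A_1,\dots,A_K$ of size $k$ whose unions $A(J)=\bigcup_{i\in J}A_i$ satisfy

$$|A(J)|\ge(k-s)|J|\qquad\text{whenever }|J|\le2\tau. \tag{9}$$

Take $k$ disjoint rows of $22\tau^2$ elements, and let each $A_i$ pick one uniform element from each row, independently. Fix $J$ with $|J|=j\le2\tau$ and expose its $kj$ picks in turn. Each repeats an earlier pick with conditional probability at most $1/(11\tau)$. The probability of at least $sj$ repeats is at most

$$\binom{kj}{sj}(11\tau)^{-sj}\le(e/11)^{sj}\le4^{-sj}.$$

Since $\sum_{j=1}^{2\tau}K^j4^{-sj}<1$, sets satisfying (9) exist.

Let $\mathcal F$ consist of the sets $A_i$ and their subsets. For $I\subseteq[K]$, define

$$\Phi(S,J)=|S\cup A(J)|-(k-2s)|J|,\qquad g_I(S)=\min\Big\{k,\ \min_{J\subseteq I,\,|J|\le\tau}\Phi(S,J)\Big\}.$$

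By (9), $\Phi(S,J)\ge s|J|$ for $|J|\le2\tau$. So $g_I$ is non-negative, and it is clearly monotone.

To check submodularity, take sets $S$ and $S'$. If either has value $k$, the required inequality follows from monotonicity and $g_I\le k$. Otherwise, let $J$ and $J'$ attain their minima. Then

$$g_I(S)+g_I(S')\ge\Phi(S\cup S',J\cup J')+\Phi(S\cap S',J\cap J').$$

The last term is at least $g_I(S\cap S')$. The preceding term is at least $g_I(S\cup S')$: this holds by definition if $|J\cup J'|\le\tau$, and otherwise the term is at least $s\tau=k$.

If $i\in I$, then $g_I(A_i)\le\Phi(A_i,\{i\})=2s<\alpha k$. If $i\notin I$, then $g_I(A_i)=k$. Indeed, $\Phi(A_i,\emptyset)=k$, and for non-empty $J\subseteq I$ with $|J|\le\tau$, applying (9) to $J\cup\{i\}$ gives $\Phi(A_i,J)\ge k-s+s|J|\ge k$.

Use $g_{[K]}$ as the reference, and let the objective be $g_{[K]\setminus\{i\}}$ for a uniformly random $i$. Fix a set $S$ and a minimizing $J$ in the definition of $g_{[K]}(S)$. The two functions agree at $S$ unless $i\in J$, which has probability at most $\tau/K$. A feasible set can be an $\alpha$-approximation only if they disagree on it. Lemma 4 gives $Q+1\ge2^s/(2\tau)$. The claim follows because $s\ge\alpha^3n/594-1$ and $\tau\le n$. ■

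**Linear oracles.**

**Theorem 5.** *In the linear model, any $\alpha$-approximation algorithm making at most $Q$ calls has $Q+1\ge e^{\alpha^2n/64}/7$, even if $g$ is monotone and known in advance.*

**Proof:** Let $r=\lfloor3/\alpha\rfloor+1\in[4,4/\alpha]$ and $s=\lfloor n/(2r^2)\rfloor$. The claim is trivial if $s=0$. Otherwise, take $r$ disjoint clusters $C_1,\dots,C_r$, each divided into $s$ cells of $2r$ elements. Any remaining elements are made infeasible and ignored. Put

$$g(S)=\sum_{i=1}^r\min(|S\cap C_i|,s).$$

Let $\mathcal F_0$ consist of the sets $S$ with $|S\setminus C_i|\le2s$ for some $i$. These sets have value at most $3s$. Let $O$ contain one independent uniform element from each cell, and let $\mathcal F=\mathcal F_0\cup2^O$. Then $\alpha g^*=\alpha rs>3s$.

The reference answer to a weight vector is a fixed maximizer over $\mathcal F_0$. The oracle returns this answer whenever it is also optimal over $\mathcal F$. Both families are down-closed, so replacing negative weights by zero changes neither optimum value. It is thus enough to bound $\Pr[c(O)>\max_{S\in\mathcal F_0}c(S)]$ for $c\ge0$.

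For weights $a(x)\in[0,1]$, independence of the cells gives

$$\mathbb Ee^{a(O)}\le\exp\big((e-1)a(U)/(2r)\big)\le e^{a(U)/r}. \tag{10}$$

Let $Z$ consist of the $2s$ heaviest elements, let $\theta$ be the smallest weight in $Z$, and let $R=U\setminus Z$. If $\theta=0$, then $c(O)\le c(Z)$, and $Z\in\mathcal F_0$. Otherwise, apply (10) and Markov's inequality with $a=\mathbf 1_Z$ and with $a=c\mathbf 1_R/\theta$:

$$\Pr[|O\cap Z|\ge s]\le e^{2s/r-s}\le e^{-s/2},\qquad\Pr[c(O\cap R)\ge c(R)/r+s\theta]\le e^{-s}.$$

If neither event occurs, then

$$c(O)\le \big(c(Z)-s\theta\big)+\big(c(R)/r+s\theta\big)\le\max_i c(Z\cup C_i),$$

and each $Z\cup C_i$ belongs to $\mathcal F_0$. So an answer differs from the reference with probability at most $p=2e^{-s/2}$.

A feasible $\alpha$-approximation $X$ must satisfy $X\subseteq O$ and $X\notin\mathcal F_0$. Taking $c=\mathbf 1_X$ shows that this also has probability at most $p$. Lemma 4 gives $Q+1\ge e^{s/2}/4$, and $s\ge\alpha^2n/32-1$ completes the proof. ■

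**Membership oracles.**

**Theorem 6.** *In the membership model, any $\alpha$-approximation algorithm making at most $Q$ calls has $Q+1\ge\Lambda/2$, even for $g(S)=|S|$.*

**Proof:** Let $k$ attain the maximum defining $\Lambda$, and put $j=\lceil\alpha k\rceil$. Let $\mathcal F$ consist of all sets of size less than $j$ and all subsets of a uniformly random $k$-set $O$. The reference oracle accepts exactly the sets of size less than $j$. Every $\alpha$-approximation has size at least $j$, and a fixed set of size at least $j$ is feasible with probability at most $\binom kj/\binom nj=1/\Lambda$. Lemma 4 applies. ■

## 6 Conclusion

Chain search keeps the guarantee of filtered search for all non-negative submodular objectives and all down-closed constraints. It lowers the worst-case exponent of the number of evaluations from $\Theta(n)$ to $O(\alpha^3n\log(2/\alpha))$. When the constraint is accessed through an oracle, the optimal exponent is $\Theta(\alpha^2n)$ for linear optimization and $\Theta(\alpha n)$ for membership tests. We leave open whether the factor $\log(2/\alpha)$ is necessary in the explicit model.
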